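\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\PSB}{PSB}
\DeclareMathOperator{\PYR}{PYR}
\DeclareMathOperator{\ATSP}{ATSP}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{On the clique number of the polytope\\ of pyramidal tours with repeated step-backs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pyramidal tours with repeated step-backs}
\institute{}
\maketitle

\begin{abstract}
A pyramidal tour with step-backs may move against its current direction, but only by one city and never twice in a row. Nikolaev proved that the 1-skeleton of the polytope of these tours has clique number $\Theta(n^2)$, the same order as for ordinary pyramidal tours.

We determine how far this bound extends. Fix $\ell\ge1$, allow step-backs of length at most $\ell$, and let the salesperson fall at most $d\le n$ cities behind the furthest city reached in the current direction. We construct $\Omega(n^2d^{\ell+1})$ such tours that are pairwise adjacent even in the traveling salesperson polytope, and show that the clique number is quadratic if and only if $d$ is bounded. For $\ell=1$ the clique number is $\Theta(n^2d^2)$, and for $d=n$ it is $\Theta(n^{\ell+3})$. In these two cases dynamic programming finds an optimal tour in time of the same order, and no $(\min,+)$-circuit does asymptotically better. For $d=n$ the optimization problem is W[1]-hard with parameter $\ell$.
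\end{abstract}

\section{Introduction}

The vertices and the one-dimensional faces of a polytope $P$ form a graph, its \textit{1-skeleton}. Two vertices are \textit{adjacent} if the segment between them is a face. The \textit{clique number} $\omega(P)$ is the largest number of pairwise adjacent vertices.

Bondarenko showed that the clique number bounds from below the complexity of the so-called direct-type algorithms for linear optimization over $P$ \cite{B83}. It has since been used to compare hard problems with their well-solvable cases. For two such cases of the traveling salesperson problem, pyramidal tours \cite{BN18} and pyramidal tours with step-backs \cite{N22}, both the clique number and the running time of dynamic programming are quadratic.

This may suggest that step-backs do not affect the order of the clique number. We show that this is true only while the salesperson retreats by a bounded distance. Merely allowing step-backs to follow one another raises the clique number from $\Theta(n^2)$ to $\Theta(n^4)$.

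\section{Traveling salesperson polytope}

Let $K_n=(V,E)$ be the complete digraph on the \textit{cities} $1,\dots,n$, where $n\ge4$. We picture the cities on a line from left to right. For a Hamiltonian tour $x$, let $\mathbf v(x)\in\{0,1\}^E$ be the characteristic vector of its edge set. The convex hull of all these vectors is the \textit{asymmetric traveling salesperson polytope} $\ATSP(n)$. Recognizing its non-adjacent vertices is NP-complete \cite{P78}, and its clique number is superpolynomial \cite{B83}.

We identify tours with the corresponding vertices and use two elementary facts.
\begin{itemize}
\item If the union of two tours $x,y$ contains no third Hamiltonian tour, then they are adjacent in $\ATSP(n)$. Indeed, setting the coordinates outside $x\cup y$ to zero defines a face with two vertices.
\item Two tours that are adjacent in the convex hull of some set of tours remain adjacent in the convex hull of any subset containing both.
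\end{itemize}

\section{Pyramidal tours}

The cities $1$ and $n$ cut a tour into two parts. We read the part from $n$ to $1$ backwards, so that both parts become paths from $1$ to $n$, and call these paths the \textit{branches}. A \textit{step-back of length $i-j$} is an arc $(i,j)$ of a branch with $j<i$.

\begin{definition}
Let $\ell\ge1$ and $1\le d\le n$. A Hamiltonian tour is an $(\ell,d)$-tour if all its step-backs have length at most $\ell$, and $i-j\le d$ whenever $i$ precedes $j$ on a branch, not necessarily immediately. We put
\[
\PSB_{\ell,d}(n)=\conv\{\mathbf v(x)\mid x\text{ is an $(\ell,d)$-tour in }K_n\}.
\]
\end{definition}

For $\ell=1$, a maximal series of consecutive step-backs traverses an interval of cities in reverse, and the branch then continues to the right of this interval. So in this case $d$ bounds the number of step-backs in a row. For example, the tour $\langle1,4,3,2,8,5,6,7\rangle$ has branches $1,4,3,2,8$ and $1,7,6,5,8$. It is a $(1,2)$-tour but not a $(1,1)$-tour.

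Tours without step-backs are the \textit{pyramidal tours} of Aizenshtat and Kravchuk \cite{AK68}. Their polytope is denoted by $\PYR(n)$. The $(1,1)$-tours are the \textit{pyramidal tours with step-backs} of Enomoto, Oda, and Ota \cite{EOO98}, so $\PSB_{1,1}(n)$ is the polytope $\PSB(n)$ of \cite{N22}.

Longer backward moves were studied by Oda and Ota \cite{OO01} and by Khachay and Neznakhina \cite{KN17}. In the terminology of \cite{KN17}, the $(d,d)$-tours are \textit{$d$-quasi-pyramidal} and the $(\ell,n)$-tours are \textit{$\ell$-pseudo-pyramidal}. The best earlier running time for pseudo-pyramidal tours that we are aware of is $O(2^\ell n^{\ell+4})$; see \cite{OO01,KN17}. We know of no earlier work on the 1-skeletons of these wider classes.

Nikolaev \cite{N22} proved that adjacency in $\PSB(n)$ can be tested in linear time and that the diameter is at most 4. He also obtained the following estimate.

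\begin{theorem}[Nikolaev \cite{N22}]\label{T:Nik}
We have $\omega(\PSB(n))=\Theta(n^2)$. There are $\lfloor n/2\rfloor^2$ pyramidal tours that are pairwise adjacent in $\PSB(n)$.
\end{theorem}

We prove that $\omega(\PSB_{\ell,d}(n))=\Omega(n^2d^{\ell+1})$, and that this is the exact order when $\ell=1$ or $d=n$ (Theorem~\ref{T:main}). The construction also gives lower bounds for the optimization problem (Section~\ref{S:compl}). Unless stated otherwise, $\ell$ is fixed and implied constants depend only on $\ell$. In particular, all estimates are uniform in $d$.

\section{Dynamic programming}

A \textit{$(\min,+)$-circuit} has the edge weights $c_e$, $e\in E$, and the constant $0$ as inputs. Its gates are binary operations $\min$ and $+$. Every node \textit{produces} a set of nonnegative integer vectors. The input $c_e$ produces the unit vector of $e$, and the constant produces the zero vector. A $\min$-gate produces the union of the sets of its operands, and a $+$-gate their Minkowski sum. If the output produces $F$, then the circuit computes $\min_{\mathbf f\in F}\mathbf c\cdot\mathbf f$.

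The following theorem uses the usual left-to-right scan for pyramidal tours.

\begin{theorem}\label{T:dp}
There is a set $F$ of tours that contains all $(\ell,d)$-tours and is produced by a $(\min,+)$-circuit with $O(n^2d^{\ell+1})$ gates. A tour of minimum weight in $F$ can be found with $O(n^2d^{\ell+1})$ operations. If $\ell=1$ or $d=n$, then $F$ is exactly the set of $(\ell,d)$-tours.

For all $\ell$ and $d$, the set of $(\ell,d)$-tours itself is produced by a circuit with $O(n^2d^{2\ell+1})$ gates.
\end{theorem}

\begin{proof}
Give the two branches different colors, and split the city $1$ into two copies, one of each color. For $1\le k<n$, the restriction of the branches to the cities up to $k$ consists of disjoint paths, which we call \textit{pieces}. A piece may be a single city. The two pieces that begin at $1$ are \textit{rooted}, and the others are \textit{free}. The \textit{profile} at $k$ lists the first city, the last city, and the color of each piece. It is \textit{admissible} if
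\begin{enumerate}
\item[(i)] the first city of every free piece is at least $k-\ell+1$;
\item[(ii)] the last city of every free piece is at least $k-d+1$;
\item[(iii)] the last city of some rooted piece is at least $k-2d$.
\end{enumerate}
The profiles of an $(\ell,d)$-tour are admissible. Indeed, a free piece is entered from a city greater than $k$. This gives (i), and shows that all its cities are at least $k-d+1$, which gives (ii). It follows that the city $k-d$, if it exists, is in a rooted piece, which gives (iii). If $k\le d$, then (iii) is trivial.

By (i) there are at most $\ell$ free pieces. So there are $O(d^\ell\cdot d\cdot n)$ admissible profiles for each $k$. We take them as the nodes of an acyclic network, with the only profile at $k=1$ as the source.

A transition from $k-1$ to $k$ chooses the color of $k$. It also chooses at most one piece of that color whose last city is joined to $k$, and at most one other, free piece of that color to whose first city $k$ is joined. There are $O(1)$ choices, and each determines the new profile. We keep the transitions between admissible profiles. Finally, a profile at $n-1$ without free pieces has a transition to the sink, which joins both pieces to $n$.

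The network has $O(n^2d^{\ell+1})$ arcs, and each adds at most two edges to the tour. Let $F$ be the set of tours built by the source--sink paths. It contains every $(\ell,d)$-tour. The shortest path recursion gives both the circuit and the algorithm.

By (i), all step-backs of a tour in $F$ have length at most $\ell$. This settles the case $d=n$. If $\ell=1$, a maximal series of step-backs from $i$ down to $j$ gives a free piece with last city $j$ at $k=i-1$. Hence $i-j\le d$ by (ii).

In general, add the smallest city of each free piece to the profile, and require it to be at least $k-d+1$. This multiplies the number of nodes by at most $d^\ell$. If $i$ precedes $j<i$ on a branch, then $j$ is in a free piece at $k=i-1$, so $i-j\le d$. Thus the new network builds exactly the $(\ell,d)$-tours.\qed
\end{proof}

The next lemma connects circuits with cliques. Its proof is the division into left and right segments from \cite{BN18,N22}, applied to gates. Bounds of this kind for monotone circuits go back to Schnorr \cite{S76} and Jerrum and Snir \cite{JS82}.

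\begin{lemma}\label{L:count}
Let a circuit produce $F$, and let $Y\subseteq F$, $|Y|\ge2$. Suppose that for all $\mathbf x,\mathbf y\in Y$, possibly equal, and all $\mathbf f,\mathbf f'\in F$,
\begin{equation}\label{E:exchange}
\mathbf f+\mathbf f'=\mathbf x+\mathbf y\quad\Longrightarrow\quad\mathbf f\in\{\mathbf x,\mathbf y\}.
\end{equation}
Then the circuit has at least $|Y|/2$ gates. Condition (\ref{E:exchange}) holds if $F$ is a set of tours and $Y$ is a clique of $\conv F$.
\end{lemma}

\begin{proof}
For each $\mathbf x\in Y$ fix a derivation tree. It is rooted at the output and keeps both operands of a $+$-gate and one operand of a $\min$-gate. An occurrence of a node $g$ in this tree gives a decomposition $\mathbf x=\mathbf a+\mathbf b$, where $\mathbf a$ is the vector derived at that occurrence.

Take two occurrences of $g$ in the chosen trees, with decompositions $\mathbf a+\mathbf b$ and $\mathbf a'+\mathbf b'$. Replacing either subtree by the other shows that $\mathbf a+\mathbf b'$ and $\mathbf a'+\mathbf b$ are in $F$. By (\ref{E:exchange}), $\mathbf a=\mathbf a'$ or $\mathbf b=\mathbf b'$.

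Call $g$ \textit{left} if all its occurrences have the same $\mathbf a$. Otherwise two occurrences have different $\mathbf a$ and hence a common $\mathbf b$. Any other occurrence differs in $\mathbf a$ from one of these two, so all occurrences have the same $\mathbf b$.

The inputs are left and the output is not. Therefore the tree of each $\mathbf x\in Y$ contains a gate that is not left, while its children in the tree are. This gate determines $\mathbf b$. Together with the choice of the operand, if it is a $\min$-gate, it also determines $\mathbf a$. So each gate accounts for at most two elements of $Y$.

For the last assertion, the equality in (\ref{E:exchange}) puts $\mathbf f$ in the face $[\mathbf x,\mathbf y]$, whose only $0/1$ points are its ends.\qed
\end{proof}

\section{Register encoding}

Put $w=\ell+2$. With step-backs of length $\ell$, a tour can have $w$ long edges passing over the same city. We use each of them as a register whose content is the position of its endpoint. The prohibition of subtours will synchronize the registers.

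A \textit{scheme} consists of a finite nonempty sequence of \textit{pages} and of digraphs $D_1,\dots,D_w$, called \textit{registers}, with the following properties.
\begin{itemize}
\item The pages are disjoint nonempty finite sets of \textit{states}. Each state belongs to one register.
\item The nodes of $D_r$ are its states, a source $s_r$, and a sink $t_r$. Every arc leads to a strictly later page, where $s_r$ counts as preceding all pages and $t_r$ as following them.
\item A page is either \textit{full} and involves all registers, or \textit{partial} and involves the registers $1,\dots,w-1$. A partial page has no states of register $w$.
\end{itemize}
A \textit{run} is a choice of an $s_r$--$t_r$ path in every $D_r$ such that each page is visited by all the registers it involves or by none. The \textit{span} of a run is the largest total number of states in a sequence of consecutive pages of which only the first and the last may be visited.

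A scheme is a form of the intersection of $w$ acyclic automata, with pages in the role of letters. The next theorem realizes it by tours.

\begin{theorem}\label{T:encoding}
Let a scheme have $S$ states, and let all its runs have span at most $\sigma$. Let $n\ge6w^2S$ and $n\ge d\ge6w^2\sigma$. Then there is an undirected graph $G$ on the cities $1,\dots,n$, with a distinct edge assigned to every arc of the scheme, such that:
\begin{enumerate}
\item the Hamiltonian cycles of $G$ correspond bijectively to the runs, and a cycle contains the edge assigned to an arc if and only if its run contains that arc;
\item every Hamiltonian cycle of $G$ contains the edge $\{1,2\}$ and, directed so that $2$ follows $1$, is an $(\ell,d)$-tour.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1. The graph.} Give each page a list of \textit{slots}. A slot has a type $(\lambda,r)$, where $\lambda\in\{1,\dots,\ell\}$ is the number of a \textit{lane} and $r$ is a register. The list begins with the four slots
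\begin{equation}\label{E:sync}
(1,r),\ (1,1),\ (1,r),\ (1,1)
\end{equation}
for each register $r\ge2$ involved in the page, in turn. It ends with the two slots
\begin{equation}\label{E:reset}
(\lambda,\ell+1),\ (\lambda,\lambda)
\end{equation}
for each $\lambda=1,\dots,\ell$, in turn. A slot $(\lambda,r)$ contains one \textit{switch} on lane $\lambda$ for every state of register $r$ on the page. Number the switches $1,\dots,\Gamma$, page by page and slot by slot. Each state has between $2$ and $2w$ switches, so $\Gamma\le2wS$.

Lane $\lambda$ is the path through the cities
\[
[\lambda,i]=3+\lambda+\ell i,\qquad i=0,1,\dots,3\Gamma+2.
\]
The cities $[1,i],\dots,[\ell,i]$ form \textit{row} $i$. The lanes partition the cities from $4$ to $L=3+3\ell(\Gamma+1)$, and $L+3\le6\ell wS+3w\le n$. If switch $g$ is on lane $\lambda$, its \textit{entrance} is $g^-=[\lambda,3g-1]$ and its \textit{exit} is $g^+=[\lambda,3g]$. We call the lane edge $\{g^-,g^+\}$ a \textit{switch edge}. A page \textit{occupies} the rows $3g-1,3g,3g+1$ for all its switches $g$.

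Place the sources and sinks at the cities
\begin{gather*}
s_\lambda=[\lambda,0],\qquad t_{\lambda+1}=[\lambda,3\Gamma+2]\qquad(1\le\lambda\le\ell),\\
s_{\ell+1}=2,\qquad s_{\ell+2}=3,\qquad t_{\ell+2}=L+1,\qquad t_1=L+2.
\end{gather*}
Besides the lanes, $G$ has the edges $\{1,2\}$, $\{1,3\}$, $\{L+1,n\}$, the path $L+2,L+3,\dots,n$, and the following \textit{jumps}.
\begin{itemize}
\item For each state, the exit of each of its switches except the last is joined to the entrance of its next switch.
\item For each arc $(u,u')$ of $D_r$, the exit of the last switch of $u$ is joined to the entrance of the first switch of $u'$. If $u=s_r$ or $u'=t_r$, we use that city itself. This is the edge assigned to the arc.
\end{itemize}
Every jump, read in the stated order, leads to the right. No jump coincides with another edge.

\textit{Step 2. A Hamiltonian cycle gives a run.} Call the entrances, exits, sources, and sinks \textit{ports}. All other cities have degree 2 in $G$, including all cities in the rows $i\equiv1\pmod3$. Every edge other than a switch edge or a jump has an end that is not a port. So it is \textit{forced}: it belongs to every Hamiltonian cycle. Each port meets exactly one forced edge.

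Let $H$ be a Hamiltonian cycle. It has exactly one more edge at each port. Call a switch \textit{open} if its switch edge is not in $H$. Then $H$ has one jump into and one jump out of every open switch, no jumps at the other switches, and one jump at each source and sink.

Jumps lead to the right and stay within a register. Following them backwards from any open switch of register $r$, we reach $s_r$. Hence the open switches of register $r$ form a single chain from $s_r$ to $t_r$. By the definition of jumps, this chain contains all switches of a state or none. It therefore describes an $s_r$--$t_r$ path in $D_r$.

Suppose that a register $r\ge2$ visits a page and register $1$ does not. Let $g<g'$ be the open switches in the two slots $(1,r)$ of (\ref{E:sync}). They are consecutive switches of one state, and there is no open switch between them. The jump $\{g^+,g'^-\}$ and the section of lane 1 between its ends then form a subtour, a contradiction. If register $1$ visits a page and an involved register $r$ does not, the same argument applies to the two slots $(1,1)$ of (\ref{E:sync}). So the paths form a run, and this run determines $H$.

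\textit{Step 3. A run gives a Hamiltonian cycle.} Open the switches of the states of the run. Let $H$ consist of the forced edges, the switch edges of the other switches, and the jumps of the states and arcs of the run. Direct the lane edges to the left and all other edges to the right. Then two arcs leave $1$, two arcs enter $n$, and every other city has one incoming and one outgoing arc.

Each slot of a visited page has exactly one open switch, and the other slots have none. By (\ref{E:sync}) and (\ref{E:reset}), the open switches split into consecutive pairs of types $(\lambda,r),(\lambda,\lambda)$ with $r\ne\lambda$.

Scan the rows from left to right, starting with the cities $1,2,3$ and row $0$. We claim that, outside the pairs and before the last row, the scanned part of $H$ is a union of paths $Q_1,\dots,Q_w$, disjoint except at the city $1$, such that
\begin{itemize}
\item $Q_r$ ends at the city from which the next jump of register $r$ starts;
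\item $Q_{\ell+1}$ and $Q_{\ell+2}$ begin at $1$;
\item $Q_\lambda$ begins at the last scanned city of lane $\lambda$, for $\lambda\le\ell$.
\end{itemize}
This holds initially, with $Q_\lambda=(s_\lambda)$, $Q_{\ell+1}=(1,2)$, and $Q_{\ell+2}=(1,3)$. While lane $\lambda$ has no open switch, its new cities are added to the beginning of $Q_\lambda$.

Consider a pair $g<g'$ of types $(\lambda,r),(\lambda,\lambda)$. The path $Q_r$ jumps to $g^-$, which is then the beginning of the different path $Q_\lambda$. It follows $Q_\lambda$, takes the jump of register $\lambda$ to $g'^-$, and descends along the lane to $g^+$. The result is the new $Q_r$, and the new $Q_\lambda$ is the single city $g'^+$. This proves the claim.

The last jump of register $\lambda+1$ leads to the last city of lane $\lambda$. So at the end the paths $Q_{\ell+1},Q_\ell,\dots,Q_1$ are joined in this order and continue through $t_1$ to $n$. The path $Q_{\ell+2}$ continues through $t_{\ell+2}$ to $n$. Thus $H$ is a Hamiltonian cycle with these two branches. Its step-backs are lane edges and have length $\ell$.

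\textit{Step 4. The distance of retreat.} Consider the scan at the end of a visited page. Because of the slots (\ref{E:reset}), the paths $Q_1,\dots,Q_\ell$ lie in the rows of this page. Every city to the left of the page is therefore on $Q_{\ell+1}$ or $Q_{\ell+2}$, which are initial parts of the branches. So no city to the right of the page precedes it.

Let $i$ precede $j<i$ on a branch. The cities $2,3$ are preceded only by $1$, and a city greater than $L$ is followed only by greater cities. Hence $i$ and $j$ lie on the lanes. No visited page lies strictly between them, so the pages that meet the interval from $j$ to $i$ have at most $\sigma$ states. These pages occupy at most $6w\sigma$ rows, and only three rows belong to no page. Thus $i-j\le\ell(6w\sigma+3)\le6w^2\sigma\le d$.\qed
\end{proof}

\section{Vertex adjacency}

In the clique of Theorem~\ref{T:Nik}, a tour is determined by one choice in the left half of the cities and one in the right half, and a long edge connects the two. We keep this outline for register $w$. The other $\ell+1$ registers carry additional values underneath the long edge.

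A \textit{loader} over a finite nonempty set $M$ is a scheme with only full pages and no arcs $(s_r,t_r)$, with the following property. Every \textit{final} state, that is, a state with an arc to a sink, has a value in $M$. For each $(u_1,\dots,u_w)\in M^w$, exactly one run ends in states with these values.

From a loader and an integer $m\ge1$ we build a larger scheme, the \textit{frame}. Its left half has $m$ \textit{blocks}. A block consists of a \textit{waiting page}, a copy of the pages of the loader, and a \textit{transit page}, in this order. The waiting and transit pages are partial. For every register $r<w$, the waiting page has one state and the transit page has one state for each $u\in M$. The arcs between states of a copy are those of the loader. The remaining arcs of a register $r<w$ are as follows.
\begin{itemize}
\item The source $s_r$ is joined to the first waiting state, and each waiting state is joined to the next one.
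\item In each block, the waiting state replaces the source of the loader.
\item In each block, a final state with value $u$ is joined to the transit state $u$ instead of the sink.
\item Each transit state $u$ is joined to the transit state $u$ of the next block.
\end{itemize}
For register $w$, all $m$ copies use the common source $s_w$, and their arcs to the sink are deleted.

The right half is the mirror image of the left half: the order of the pages and the directions of the arcs are reversed, and $t_r$ replaces $s_r$. For $r<w$, we join the states with equal values on the two central transit pages. For register $w$, we add a \textit{crossing arc} from every final state of the left half to the mirror image of every such state.

\begin{lemma}\label{L:frame}
The runs of the frame correspond bijectively to the triples
\[
(a,p,b),\qquad a,b\in\{1,\dots,m\}\times M,\quad p\in M^{\ell+1}.
\]
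If the loader has $B$ states, then Theorem~\ref{T:encoding} applies to the frame whenever $n\ge36w^2mB$ and $n\ge d\ge36w^2B$.
\end{lemma}

\begin{proof}
Every $s_r$--$t_r$ path passes through exactly one copy of the loader in each half. The pages of the loader are full, so in a run all registers use the same two copies and form a run of the loader in each. The registers $r<w$ have the same values in both copies, and these values form $p$. The number of the left copy and the value of register $w$ in it form $a$. The right copy gives $b$ in the same way. Conversely, every triple determines exactly one run.

Since $B\ge w|M|$, a block has $B+(w-1)(1+|M|)\le3B$ states. So the frame has at most $6mB$ states. Every run visits the waiting page or the transit page of every block. Hence its span is at most the size of two blocks, which is at most $6B$.\qed
\end{proof}

For $h\ge1$, the \textit{binary loader} over $M=\{0,1\}^h$ consists of $h$ successive \textit{rounds}. Round $t$ has $2^w$ pages, labeled by the vectors $\xi\in\{0,1\}^w$. The states of register $r$ on page $\xi$ of this round are copies of the binary strings of length $t$ that end in $\xi_r$. In each register, the source is joined to all states of round 1. A state of round $t$ is joined to the states of round $t+1$ whose strings extend its own. The states of round $h$ are final, and their values are their strings.

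A run visits one page in each round. The label of its page in round $t$ lists the $t$-th bits of the $w$ values. So this is indeed a loader, and its number of states is
\begin{equation}\label{E:B}
B=\sum_{t=1}^h w\,2^w\,2^{t-1}<w\,2^{w+h}.
\end{equation}
The geometric growth of the rounds keeps $B$ within a constant factor of $|M|$.

\begin{theorem}\label{T:adj}
The $m^2\,2^{h(\ell+3)}$ tours obtained by Theorem~\ref{T:encoding} from the frame of the binary loader are pairwise adjacent in $\ATSP(n)$.
\end{theorem}

\begin{proof}
First let $x,y,z$ be runs of the binary loader, where every state of $z$ is a state of $x$ or $y$. We show that $z\in\{x,y\}$. This is clear if $x=y$. Otherwise let $t$ be the last round in which $x$ and $y$ visit different pages. The run $z$ visits one of these pages, say that of $x$. All its $w$ states there are states of $x$, so the values of $z$ and $x$ agree in the first $t$ bits. In later rounds all three runs visit the same pages, so the remaining bits agree too. Hence $z=x$.

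Now let $x,y$ be two of our tours, and let $z$ be a Hamiltonian tour contained in $x\cup y$. It is a Hamiltonian cycle of $G$ in which $2$ follows $1$. By Theorem~\ref{T:encoding}, it is the tour of a run of the frame that uses only arcs of the runs of $x$ and $y$. Let $(a,p,b)$ be its triple.

Consider the left copy of the loader used by $z$. If only one of $x,y$ uses this copy, then $z$ coincides with that run there. If both use it, then $z$ coincides with one of them there by the first paragraph. So $z$ has the same pair $(a,p)$ as $x$ or $y$. By symmetry, it has the same pair $(p,b)$ as $x$ or $y$. Its crossing arc determines $(a,b)$, so it also has the same pair $(a,b)$ as $x$ or $y$.

Two of these three pairs come from the same tour, and any two determine the triple. Thus $z\in\{x,y\}$, and $x$ and $y$ are adjacent.\qed
\end{proof}

\section{Clique number}

\begin{theorem}\label{T:main}
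Fix $\ell\ge1$. The following estimates hold uniformly for $1\le d\le n$.
\begin{enumerate}
\item The largest number of $(\ell,d)$-tours that are pairwise adjacent in $\ATSP(n)$ is $\Theta(n^2d^{\ell+1})$.
\item We have
\[
\omega(\PSB_{1,d}(n))=\Theta(n^2d^2),\qquad\omega(\PSB_{\ell,n}(n))=\Theta(n^{\ell+3}).
\]
\item In general, $\omega(\PSB_{\ell,d}(n))$ is $\Omega(n^2d^{\ell+1})$ and $O(n^2d^{2\ell+1})$. In particular, for $d=d(n)$ it is $O(n^2)$ if and only if $d$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Upper bounds.} A set of $(\ell,d)$-tours that is a clique of $\ATSP(n)$ is also a clique of $\conv F$, where $F$ is the set in Theorem~\ref{T:dp}. By Lemma~\ref{L:count}, it has $O(n^2d^{\ell+1})$ elements. If $\ell=1$ or $d=n$, then $\conv F=\PSB_{\ell,d}(n)$, so the same bound holds for every clique of this polytope. The upper bound in part 3 follows from Lemma~\ref{L:count} and the second circuit of Theorem~\ref{T:dp}.

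\textit{Lower bounds.} It suffices to prove the lower bound in part 1, since these tours remain adjacent in $\PSB_{\ell,d}(n)$. Put $C=36w^32^w$.

Suppose that $d\ge2C$. Let $h\ge1$ be the largest integer with $C2^h\le d$, and let $m=\lfloor n/d\rfloor$. By (\ref{E:B}), we have $36w^2B\le d$ and $36w^2mB\le n$. Lemma~\ref{L:frame} and Theorem~\ref{T:adj} give
\[
m^2\,2^{h(\ell+3)}\ge\Bigl(\frac n{2d}\Bigr)^2\Bigl(\frac d{2C}\Bigr)^{\ell+3}=\Omega(n^2d^{\ell+1})
\]
$(\ell,d)$-tours that are pairwise adjacent in $\ATSP(n)$.

If $d<2C$, we need only $\Omega(n^2)$ tours. The pyramidal tours of Theorem~\ref{T:Nik} are pairwise adjacent in $\PSB(n)$ and hence in $\PYR(n)$. Every tour has at least one edge leaving $\{1,\dots,k\}$ for each $k<n$, and the pyramidal tours are those with exactly one such edge for each $k$. So $\PYR(n)$ is a face of $\ATSP(n)$, and the tours are adjacent in $\ATSP(n)$ as well.\qed
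\end{proof}

The classes of $(\ell,n)$-tours increase with $\ell$. So part 1 also shows that $\omega(\PSB_{\ell(n),n}(n))$ is superpolynomial whenever $\ell(n)\to\infty$, however slowly.

\section{Computational complexity}\label{S:compl}

The first circuit of Theorem~\ref{T:dp} has optimal order of size for all $\ell$ and $d$. This holds even among circuits that may search a larger class of tours.

\begin{theorem}\label{T:circuit}
Suppose that for all nonnegative edge weights the output of a $(\min,+)$-circuit is at least the minimum weight of a Hamiltonian tour and at most the minimum weight of an $(\ell,d)$-tour. Then the circuit has $\Omega(n^2d^{\ell+1})$ gates.
\end{theorem}

\begin{proof}
Let the circuit produce $F$, and let $\mathbf f\in F$. With weight $0$ on the support of $\mathbf f$ and $1$ elsewhere, the output is $0$. So the support contains a Hamiltonian tour. Hence the sum of the coordinates of $\mathbf f$ is at least $n$, with equality only if $\mathbf f$ is a tour.

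Let $x$ be an $(\ell,d)$-tour. With weight $1$ on $x$ and $n+1$ elsewhere, the output is at most $n$. So some $\mathbf f\in F$ is supported in $x$ and has coordinate sum at most $n$. Then $\mathbf f=\mathbf v(x)$. Thus $F$ contains the clique $Y$ from part 1 of Theorem~\ref{T:main}.

Suppose that $\mathbf f+\mathbf f'=\mathbf v(x)+\mathbf v(y)$ with $\mathbf f,\mathbf f'\in F$ and $x,y\in Y$. Both $\mathbf f$ and $\mathbf f'$ have coordinate sum $n$, so they are tours. Adjacency in $\ATSP(n)$ gives (\ref{E:exchange}), and Lemma~\ref{L:count} applies.\qed
\end{proof}

For arbitrary algorithms we give a reduction from the \textit{minimum-weight $k$-clique problem}: in a graph with $N$ vertices and nonnegative integer edge weights, find a $k$-clique of least total weight. The idea that $w$ automata can test for a clique on $w+1$ vertices appears in the work of Chistikov and Rino \cite{CR26}. Theorem~\ref{T:encoding} lets us use it for tours.

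\begin{theorem}\label{T:reduction}
For fixed $\ell,q\ge1$ and $k=(\ell+3)q$, the minimum-weight $k$-clique problem reduces with $O(n^2)$ operations to finding a minimum-weight $(\ell,n)$-tour on $n=O(N^{q+1})$ cities with symmetric weights. Here the constants depend on $\ell$ and $q$. When $\ell$ is a parameter, finding a minimum-weight $(\ell,n)$-tour is W[1]-hard.
\end{theorem}

\begin{proof}
Let $M=\{1,\dots,N\}^q$. We use a loader with $wq$ rounds, indexed by the pairs $(r,i)$, where $r\le w$ and $i\le q$. Round $(r,i)$ has one page for each vertex $u$ of the graph. On this page, register $r$ has a state for each tuple in $M$ with $i$-th entry $u$. Every other register has a state for each tuple in $M$. In each register, arcs join the states with equal tuples in consecutive rounds. The source is joined to the states of the first round, and the states of the last round are final, with their tuples as values.

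Each register keeps its tuple throughout, and the tuples determine the visited pages. So this is a loader, and it has at most $w^2qN^{q+1}$ states. Take its frame with $m=1$, and let $n=d=36w^4qN^{q+1}$. By Lemma~\ref{L:frame}, the runs $(a,p,b)$ are exactly the $k$-tuples of vertices.

In the left loader, the state of register $r'$ in round $(r,i)$ determines all entries of register $r'$ and, through its page, the $i$-th entry of register $r$. So any two entries of $(a,p)$ can be read from the state of a fixed register in a fixed round. The same holds for $(p,b)$ in the right loader. An entry of $a$ and an entry of $b$ can be read from the crossing arc.

For each of the $\binom k2$ pairs of positions, choose one such place. Add the weight of the pair of vertices read there to the cost of every arc entering the respective state, or to the cost of the respective crossing arc. A non-edge or a repeated vertex is given a weight greater than the total weight of the graph. The cost of a run is then the total weight of the pairs in its $k$-tuple.

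In the graph $G$ of Theorem~\ref{T:encoding}, give the edges assigned to arcs these costs, and give the other edges weight $0$. Give all pairs of cities not joined in $G$ a weight greater than the sum of all costs. A minimum-weight $(\ell,n)$-tour is then a Hamiltonian cycle of $G$ whose run has minimum cost. It gives a minimum-weight $k$-clique, or shows that no $k$-clique exists. The weight matrix can be filled with $O(n^2)$ operations.

For $q=1$ we have $\ell=k-3$ and $n=36(k-1)^4N^2$, and the construction takes time polynomial in $k$ and $N$. The $k$-clique problem is W[1]-hard with parameter $k$ \cite{DF95}, which proves the last assertion.\qed
\end{proof}

In particular, suppose that for some fixed $\ell$ and $0<\varepsilon\le1$ an optimal $\ell$-pseudo-pyramidal tour can be found with $O(n^{\ell+3-\varepsilon})$ operations. Choose $q$ with $\varepsilon(q+1)\ge\ell+4$. Then $(q+1)(\ell+3-\varepsilon)\le k-1$. So a minimum-weight $k$-clique could be found with $O(N^{k-1})$ operations, against $O(N^k)$ for exhaustive search.

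\section{Conclusion}

Table~\ref{Tab} compares the classes of tours. In every row, the last column is also the order of the smallest $(\min,+)$-circuit for the optimization problem.

\begin{table}[h]
\centering
\caption{Tours with step-backs, for fixed $\ell\ge1$}\label{Tab}
\begin{tabular}{l|c|c|c}
Step-backs allowed&Polytope&~Running time~&~Clique number\\\hline
Length 1, isolated \cite{EOO98,N22}&$\PSB(n)$&$O(n^2)$&$\Theta(n^2)$\\
Retreat bounded by a constant $d$~&~$\PSB_{d,d}(n)$~&$O(n^2)$&$\Theta(n^2)$\\
Length 1, at most $d$ in a row&$\PSB_{1,d}(n)$&$O(n^2d^2)$&$\Theta(n^2d^2)$\\
Length 1, unrestricted&$\PSB_{1,n}(n)$&$O(n^4)$&$\Theta(n^4)$\\
Length at most $\ell$, unrestricted&$\PSB_{\ell,n}(n)$&$O(n^{\ell+3})$&$\Theta(n^{\ell+3})$
\end{tabular}
\end{table}

Among the polytopes $\PSB_{\ell,d}(n)$ with fixed $\ell$, the quadratic bound of \cite{N22} holds exactly when the retreat $d$ is bounded. The agreement between the clique number and the cost of dynamic programming, observed in \cite{BN18,N22}, persists in every row of the table.

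For $\ell\ge2$ and intermediate $d$, we have determined the order of the largest clique of $\ATSP(n)$ consisting of $(\ell,d)$-tours. The exact order of $\omega(\PSB_{\ell,d}(n))$ in this range remains open. We have not studied whether the diameter bound and the linear-time adjacency test of \cite{N22} extend to these polytopes.

\begin{thebibliography}{99}
\bibitem{AK68} Aizenshtat, V.S., Kravchuk, D.N.: On the minimum of a linear form on the set of all cycles of the symmetric group $S_n$. Cybernetics \textbf{4}, 52--53 (1968)

\bibitem{B83} Bondarenko, V.A.: Nonpolynomial lower bounds for the complexity of the traveling salesman problem in a class of algorithms. Autom. Remote Control \textbf{44}(9), 1137--1142 (1983)

\bibitem{BN18} Bondarenko, V.A., Nikolaev, A.V.: On the skeleton of the polytope of pyramidal tours. J. Appl. Ind. Math. \textbf{12}, 9--18 (2018)

\bibitem{CR26} Chistikov, D., Rino, N.: Intersecting dense automata. arXiv:2605.20421 (2026)

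\bibitem{DF95} Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theoret. Comput. Sci. \textbf{141}, 109--131 (1995)

\bibitem{EOO98} Enomoto, H., Oda, Y., Ota, K.: Pyramidal tours with step-backs and the asymmetric traveling salesman problem. Discrete Appl. Math. \textbf{87}, 57--65 (1998)

\bibitem{JS82} Jerrum, M., Snir, M.: Some exact complexity results for straight-line computations over semirings. J. ACM \textbf{29}(3), 874--897 (1982)

\bibitem{KN17} Khachay, M.Yu., Neznakhina, E.D.: Solvability of the Generalized Traveling Salesman Problem in the class of quasi- and pseudopyramidal tours. Trudy Inst. Mat. Mekh. UrO RAN \textbf{23}(3), 280--291 (2017)

\bibitem{N22} Nikolaev, A.V.: On 1-skeleton of the polytope of pyramidal tours with step-backs. Sib. Elektron. Mat. Izv. \textbf{19}(2), 674--687 (2022). arXiv:2202.03011

\bibitem{OO01} Oda, Y., Ota, K.: Algorithmic aspects of pyramidal tours with restricted jump-backs. Interdiscip. Inform. Sci. \textbf{7}(1), 123--133 (2001)

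\bibitem{P78} Papadimitriou, C.H.: The adjacency relation on the traveling salesman polytope is NP-complete. Math. Program. \textbf{14}, 312--324 (1978)

\bibitem{S76} Schnorr, C.P.: A lower bound on the number of additions in monotone computations. Theoret. Comput. Sci. \textbf{2}(3), 305--315 (1976)
\end{thebibliography}

\end{document}
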